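\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Var}{Var}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\hl}{\widehat{\lambda}}

\begin{document}

\title[MLE for a stochastic wave equation by time inversion]{Statistical inference for a stochastic wave equation by time inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Delgado-Vences and Pavon-Espa\~nol that the spectral maximum likelihood estimator (MLE) of the speed parameter in a stochastic wave equation is strongly consistent and asymptotically normal as the number $N$ of modes and the observation time $T$ tend to infinity. The error of the estimator is exactly a Brownian motion evaluated at the reciprocal of the observed information. Given one second moment estimate, each of the two assertions then follows from Doob's inequality in a single display. We use no Malliavin calculus and quote no law of large numbers or central limit theorem. The convergence is uniform over $T$ bounded away from zero.
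\end{abstract}

\maketitle

\section{Introduction and main results}

Let $u$ solve the stochastic wave equation
\begin{equation}\label{eq:spde}
\frac{\partial^2u}{\partial t^2}=\lambda\,\frac{\partial^2u}{\partial x^2}+\sigma\dot W(t),\qquad t>0,\quad 0<x<\pi,
\end{equation}
driven by a cylindrical Brownian motion $W$ on $L_2((0,\pi))$, under the conditions
\begin{gather}
\lambda>0,\qquad \sigma>0;\label{eq:coef}\\
u|_{t=0}=\partial_tu|_{t=0}=0,\qquad u|_{x=0}=u|_{x=\pi}=0.\label{eq:bdry}
\end{gather}
We write $\hl_{N,T}$ for the MLE of $\lambda$ based on the first $N$ Fourier modes of $u$, observed on $[0,T]$. Its formula is \eqref{eq:mle} below.

Liu and Lototsky studied such estimators for fixed $T$, first for the damped wave equation \cite{LL} and then for diagonalizable hyperbolic equations \cite{LL2}. They use Kolmogorov's strong law and a martingale central limit theorem. Cialenco, Delgado-Vences and Kim \cite{CDK} let both $N$ and $T$ grow for a fractional heat equation, and obtain normality in two ways, by Lindeberg's condition and by the Malliavin--Stein method. Delgado-Vences and Pavon-Espa\~nol \cite{DP} carried the second method over to \eqref{eq:spde}. Recently Prakasa Rao \cite{PR} treated fractional noise with martingale limit theorems, taking the behavior of the quadratic variation as $T\to\infty$ as a hypothesis.

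Our aim is a simpler proof of the main theorem of \cite{DP}. We obtain it in a slightly stronger form.

\begin{theorem}\label{th:main}
Assume \eqref{eq:coef} and \eqref{eq:bdry}, and fix $T_0>0$. Then
\begin{equation}\label{eq:cons}
\lim_{N\to\infty}\ \sup_{T\ge T_0}\big|\hl_{N,T}-\lambda\big|=0\qquad\text{with probability one}.
\end{equation}
Along every sequence of pairs $(N,T)$ with $N\to\infty$ and $T\ge T_0$,
\begin{equation}\label{eq:clt}
TN^{3/2}\big(\hl_{N,T}-\lambda\big)\longrightarrow\mathcal N(0,12\lambda)\qquad\text{in distribution}.
\end{equation}
In particular, $\hl_{N,T}$ is strongly consistent and \eqref{eq:clt} holds as $N,T\to\infty$, with no relation imposed between $N$ and $T$.
\end{theorem}

The last sentence is \cite[Theorem 1.1]{DP}. Keeping $T$ fixed instead gives the rate $N^{3/2}$ and the variance $12\lambda/T^2$, which \cite[Theorem 3.1]{LL} finds when the damping is zero.

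The error of the MLE is a martingale divided by its quadratic variation $I_{N,T}$, the observed information. The proofs in \cite{LL,CDK,DP} establish a strong law for the numerator, a strong law for the denominator and a central limit theorem for the numerator. We keep the quotient whole and write
\[
\hl_{N,T}-\lambda=\beta_N(1/I_{N,T})
\]
with a Brownian motion $\beta_N$. Both assertions then say that a Brownian motion moves little in a short time. Since $I_{N,T}$ increases with $T$, consistency needs an estimate at the single time $T_0$. This also avoids a faulty step in the earlier proof. The limit $I_{N,T}/\bE I_{N,T}\to1$ asserted in \cite[(3.19)]{DP} does not hold as an almost sure double limit, as we check in Appendix~\ref{app:fail}.

The ingredients are classical. Martingale methods for the MLE are developed in Feigin \cite{Fe}. Using the observed information as a clock goes back at least to Novikov's sequential estimator \cite{No}, and the reciprocal time scale is familiar from Chernoff's sequential analysis \cite{Ch}. Our normality step is Anscombe's argument \cite{An} for a random index. Without the inversion it is the usual time-change proof of the martingale central limit theorem; see \cite{ATW} for such a proof in the statistics of SPDEs. The Gaussian moment computation in Lemma~\ref{lem:info} is a version, uniform in $T$, of those in \cite{LL,CDK,DP}. Our contribution is to combine the inversion with monotonicity, so that this computation alone gives the whole two-parameter theorem.

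Section~\ref{sec:frame} describes the Fourier modes. Section~\ref{sec:mle} contains the entire proof, with normality in Subsection~\ref{sec:normal}. Appendix~\ref{app:fail} is not needed for the theorem. Appendix~\ref{app:tools} states the three textbook facts on Brownian motion that the proof uses.

\section{Framework}\label{sec:frame}

We work on a filtered probability space satisfying the usual conditions. Let $w_k$, $u_k$ and $v_k$ be the coefficients of $W$, $u$ and $\partial_tu$ in the orthonormal basis $\sqrt{2/\pi}\sin(kx)$, $k\ge1$. The $w_k$ are independent standard Brownian motions, and \eqref{eq:spde} with \eqref{eq:bdry} means that
\begin{equation}\label{eq:modes}
du_k=v_k\,dt,\qquad dv_k=-\lambda k^2u_k\,dt+\sigma\,dw_k,\qquad u_k(0)=v_k(0)=0.
\end{equation}
Put $\ell_k=\sqrt\lambda\,k$. Variation of constants gives
\begin{equation}\label{eq:X}
u_k=\frac{\sigma}{\ell_k}X_k,\qquad X_k(t)=\int_0^t\sin\big(\ell_k(t-s)\big)\,dw_k(s).
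\end{equation}
The $X_k$ are independent, continuous, centered Gaussian processes. By It\^o's isometry,
\begin{equation}\label{eq:var}
\bE X_k^2(t)=\int_0^t\sin^2(\ell_ks)\,ds=\frac t2-\frac{\sin(2\ell_kt)}{4\ell_k}\le t,
\end{equation}
and hence $\bE X_k^4(t)\le3t^2$.

\section{Maximum Likelihood Estimators}\label{sec:mle}

As in \cite[(3.11)]{DP}, the MLE is
\begin{equation}\label{eq:mle}
\hl_{N,T}=-\frac{\sum_{k=1}^Nk^2\int_0^Tu_k\,dv_k}{\sum_{k=1}^Nk^4\int_0^Tu_k^2\,dt}.
\end{equation}
Almost surely the denominator is positive for all $N\ge1$ and $T>0$, because by \eqref{eq:modes} $u_1$ can vanish on $[0,T]$ only if $w_1$ does. Substituting \eqref{eq:modes} and \eqref{eq:X}, we get $\hl_{N,T}-\lambda=M_{N,T}/I_{N,T}$, where
\[
M_{N,T}=-\frac1{\sqrt\lambda}\sum_{k=1}^Nk\int_0^TX_k\,dw_k,\qquad
I_{N,T}=\frac1\lambda\sum_{k=1}^Nk^2\int_0^TX_k^2\,dt.
\]
Note that $I_{N,T}$ is nondecreasing in both $N$ and $T$.

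\begin{lemma}\label{lem:rep}
For each $N$ there is a standard Brownian motion $\beta_N$, possibly on an extension of the probability space, such that almost surely
\begin{equation}\label{eq:rep}
\hl_{N,T}-\lambda=\beta_N(1/I_{N,T})\qquad\text{for all }T>0.
\end{equation}
\end{lemma}

\begin{proof}
As a process in $T$, $M_{N,T}$ is a continuous martingale with quadratic variation $I_{N,T}$. So $M_{N,T}=B_N(I_{N,T})$ for a Brownian motion $B_N$, by Proposition~\ref{prop:tools}(i). Take its time inversion $\beta_N(s)=sB_N(1/s)$, which is a Brownian motion by Proposition~\ref{prop:tools}(ii).
\end{proof}

The next lemma is the only estimate on the wave equation that we need.

\begin{lemma}\label{lem:info}
Let $a_{N,T}=N^3T^2/(12\lambda)$. There is a constant $C=C(\lambda,T_0)$ such that
\[
\bE\Big(\frac{I_{N,T}}{a_{N,T}}-1\Big)^2\le\frac CN\qquad\text{for all }N\ge1,\ T\ge T_0.
\]
\end{lemma}

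\begin{proof}
We have $I_{N,T}/a_{N,T}=12N^{-3}\sum_{k=1}^Nk^2Y_k$, where the variables $Y_k=T^{-2}\int_0^TX_k^2\,dt$ are independent. By \eqref{eq:var} and the Cauchy--Schwarz inequality,
\[
\bE Y_k=\frac14-\frac{\sin^2(\ell_kT)}{4\lambda k^2T^2},\qquad
\bE Y_k^2\le\frac1{T^3}\int_0^T3t^2\,dt=1.
\]
Since $1\le3N^{-3}\sum_{k=1}^Nk^2\le1+2/N$ and $\sum_{k=1}^Nk^4\le N^5$, it follows that
\[
\Big|\bE\frac{I_{N,T}}{a_{N,T}}-1\Big|\le\frac2N+\frac3{\lambda N^2T_0^2},\qquad
\Var\frac{I_{N,T}}{a_{N,T}}\le\frac{144}N.\qedhere
\]
\end{proof}

Strong consistency now follows from Doob's inequality \eqref{eq:doob} near time zero.

\begin{proof}[Proof of \eqref{eq:cons}]
Fix $\varepsilon>0$ and an integer $m\ge1$, and put $h=2/a_{m,T_0}$. Outside the event $\{I_{m,T_0}<a_{m,T_0}/2\}$, monotonicity gives $1/I_{N,T}\le h$ for all $N\ge m$ and $T\ge T_0$. Hence, by \eqref{eq:rep},
\begin{align*}
&\bP\Big(\max_{m\le N<2m}\ \sup_{T\ge T_0}|\hl_{N,T}-\lambda|>\varepsilon\Big)\\
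&\qquad\le\bP\Big(I_{m,T_0}<\frac{a_{m,T_0}}2\Big)+\sum_{N=m}^{2m-1}\bP\Big(\sup_{s\le h}|\beta_N(s)|>\varepsilon\Big)\\
&\qquad\le\frac{4C}m+\frac{mh}{\varepsilon^2}
=\frac{4C}m+\frac{24\lambda}{\varepsilon^2T_0^2m^2}.
\end{align*}
The last line uses Lemma~\ref{lem:info} with Chebyshev's inequality, and \eqref{eq:doob}. These bounds are summable over $m=1,2,4,8,\dots$. By the Borel--Cantelli lemma, almost surely $\sup_{T\ge T_0}|\hl_{N,T}-\lambda|\le\varepsilon$ for all large $N$. Taking $\varepsilon=1,\frac12,\frac13,\dots$ proves \eqref{eq:cons}.
\end{proof}

\subsection{Asymptotic normality of the MLE by time inversion}\label{sec:normal}
We apply the same inequality near time $1/a_{N,T}$.

\begin{proof}[Proof of \eqref{eq:clt}]
Write $a=a_{N,T}$ and $I=I_{N,T}$. The variable $Z_{N,T}=\sqrt a\,\beta_N(1/a)$ is exactly standard normal. Fix $\varepsilon>0$ and $0<\delta<1$. By \eqref{eq:rep},
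\begin{align*}
&\bP\big(|\sqrt a\,(\hl_{N,T}-\lambda)-Z_{N,T}|>\varepsilon\big)\\
&\qquad\le\bP\Big(\Big|\frac aI-1\Big|>\delta\Big)+\bP\Big(\sup_{|s-1/a|\le\delta/a}|\beta_N(s)-\beta_N(1/a)|>\frac\varepsilon{\sqrt a}\Big)\\
&\qquad\le\bP\Big(\Big|\frac aI-1\Big|>\delta\Big)+\frac{2\delta}{\varepsilon^2},
\end{align*}
where we applied \eqref{eq:doob} to the two Brownian motions $\beta_N(1/a\pm r)-\beta_N(1/a)$, $0\le r\le\delta/a$. By Lemma~\ref{lem:info}, the remaining probability tends to zero as $N\to\infty$, uniformly in $T\ge T_0$. As $\delta$ is arbitrary, $\sqrt a\,(\hl_{N,T}-\lambda)-Z_{N,T}\to0$ in probability. Thus $\sqrt a\,(\hl_{N,T}-\lambda)\to\mathcal N(0,1)$ in distribution. This is \eqref{eq:clt}, because $\sqrt a=TN^{3/2}/\sqrt{12\lambda}$.
\end{proof}

Theorem~\ref{th:main} is proved.

\begin{remark}
Both proofs bound $\beta_N$ on a deterministic interval, for one $N$ at a time. So $1/I_{N,T}$ need not be a stopping time for $\beta_N$ or independent of it, and no joint construction of the different $\beta_N$ is required.
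\end{remark}

\appendix

\section{The observed information in long time}\label{app:fail}

In our notation, the second limit in \cite[(3.19)]{DP} says that $I_{N,T}/\bE I_{N,T}\to1$ almost surely as $N,T\to\infty$. Lemma~\ref{lem:info} gives this in probability. The following proposition rules out the pathwise double limit.

\begin{proposition}
Almost surely, $\limsup_{T\to\infty}I_{N,T}/\bE I_{N,T}=\infty$ for every $N$.
\end{proposition}

\begin{proof}
We have $\lambda I_{N,T}\ge\int_0^TX_1^2\,dt$ and $\lambda\,\bE I_{N,T}\le N^3T^2$. So it suffices to show that
\[
L:=\limsup_{n\to\infty}\ n^{-1}\|X_1\|_{L_2(0,n)}
\]
is almost surely infinite. For fixed $S$, the contribution to $X_1(t)$ of the noise on $[0,S]$ is continuous in $t$ and is a sinusoid for $t\ge S$. Its norm in $L_2(0,n)$ is therefore $O(\sqrt n)$, and it does not affect $L$. By Kolmogorov's zero-one law, $L$ is almost surely a constant in $[0,\infty]$.

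Next, exchanging the order of integration gives
\begin{align*}
G_n&:=n^{-3/2}\int_0^nX_1(t)\sin(\ell_1t)\,dt\\
&\phantom{:}=n^{-3/2}\int_0^n\Big(\frac{n-s}2\cos(\ell_1s)+r_n(s)\Big)\,dw_1(s),
\end{align*}
with $r_n$ deterministic and $|r_n|\le1/(2\ell_1)$. So $G_n$ is a centered Gaussian variable whose variance tends to $1/24$. By the Cauchy--Schwarz inequality, $|G_n|\le n^{-1}\|X_1\|_{L_2(0,n)}$. Hence $\bP(L\ge K)\ge\limsup_n\bP(|G_n|\ge K)>0$ for every $K$, and the constant $L$ is infinite.
\end{proof}

\section{Elements of stochastic calculus}\label{app:tools}

The three facts below are, in order, Theorems V.1.6--1.7, Proposition I.1.10 and a case of Theorem II.1.7 in \cite{RY}.

\begin{proposition}\label{prop:tools}\leavevmode
\begin{enumerate}
\item[(i)] \emph{(Dambis, Dubins--Schwarz.)} If $M$ is a continuous local martingale with $M_0=0$, there is a standard Brownian motion $B$, possibly on an extension of the probability space, such that almost surely $M_t=B(\langle M\rangle_t)$ for all $t\ge0$.
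\item[(ii)] \emph{(Time inversion.)} If $B$ is a standard Brownian motion, so is $\beta(s)=sB(1/s)$, $s>0$, with $\beta(0)=0$.
\item[(iii)] \emph{(Doob.)} If $\beta$ is a standard Brownian motion on $[0,h]$ and $\varepsilon>0$, then
\begin{equation}\label{eq:doob}
\bP\Big(\sup_{0\le s\le h}|\beta(s)|>\varepsilon\Big)\le\frac h{\varepsilon^2}.
\end{equation}
\end{enumerate}
\end{proposition}

\end{document}
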